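# The price of fixed step sizes in Metropolis-within-Gibbs under log-concavity

Claude

*Autonomous unpublished manuscript*

## Abstract

Secchi and Zanella showed that Metropolis-within-Gibbs (MwG) with random walk updates is within a constant factor of the exact Gibbs sampler on log-concave targets, provided that each proposal variance follows the current conditional variance. Implementations usually fix one step size per coordinate, chosen to give an acceptance rate near $0.44$. We determine the cost of doing so. Let $\pi$ be any log-concave distribution on $\mathbb R^d$ for which the random-scan Gibbs sampler mixes from a warm start in $N$ steps. Then MwG mixes in $O(N^{3/2})$ steps at any fixed acceptance rate, and in $\widetilde O(N^{4/3})$ steps with the best constant step sizes. If the step size is drawn from a fixed geometric grid, it mixes in $O(N\log d)$ steps. These bounds involve no smoothness assumption and no condition number. A probit regression posterior shows that both exponents and the factor $\log d$ are optimal. For targets with condition number $\kappa$, the best constant step sizes lose a worst-case factor of exact order $\kappa^{1/3}$ in spectral gap.

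## 1 Introduction

The random-scan Gibbs sampler (GS) explores a distribution $\pi$ on $\mathbb R^d$ by redrawing one randomly chosen coordinate at a time from its conditional distribution. When these draws are unavailable, each is commonly replaced by one Random Walk Metropolis (RWM) step, which gives a Metropolis-within-Gibbs (MwG) algorithm. For log-concave targets, Secchi and Zanella (2025) proved that the replacement costs only a constant factor in spectral gap, if the proposal variance is comparable to the conditional variance *at every state*.

That tuning requires a new variance computation at each step. The usual practice is to choose one step size per coordinate during burn-in, aiming at an average acceptance rate near $0.44$, and then to keep it fixed (Gelman et al., 1996; Roberts and Rosenthal, 2009). In the simulations of Secchi and Zanella, a scheme of this kind performs about as well as the one covered by their theorem. We ask whether this is a general consequence of log-concavity, and if not, how much can be lost.

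Suppose that GS mixes from a warm start, to a fixed accuracy, in $N$ single-coordinate updates. Theorems 4 and 6 give the following worst-case mixing times over all log-concave targets.

| State-independent increments | Upper bound, every target | Lower bound, a probit posterior |
|---|---|---|
| Gaussian, any fixed acceptance rate | $N^{3/2}$ | $N^{3/2}$ |
| Gaussian, best step sizes | $N^{4/3}(\log N)^{2/3}$ | $N^{4/3}$ |
| Best symmetric distributions | $N\log d$ | $N\log d$ |

The $0.44$ rule therefore has a guarantee that holds however badly $\pi$ is conditioned, but it can lose a polynomial factor. In the worst case it is also polynomially suboptimal among constant step sizes: the best rejection rate is $N^{-1/6+o(1)}$. Multiplying each step size by a random power of two reduces the loss to $\log d$, still with one density evaluation per update.

The analysis rests on two geometric facts. First, the conditional standard deviation of one coordinate of a log-concave vector falls below $s$ times its typical value with probability $O(s^2)$, in every dimension. At a fixed acceptance rate, this gives the comparison of Dirichlet forms
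$$
\mathcal E^{\rm MwG}(f)\ \ge\ c\,\mathcal E^{\rm GS}(f)^{3/2}\qquad\text{for all } f:\mathbb R^d\to[0,1].
$$
Second, a slight contraction of $\pi$ towards its mean leaves the mixing time of GS unchanged. It also reduces the weight of each very narrow or very wide conditional by enough to compensate for the inefficiency of RWM on that conditional.

Earlier comparisons of spectral gaps use the worst conditional kernel (Qin et al., 2025; Ascolani et al., 2024). For fixed step sizes, together with the RWM bound of Andrieu et al. (2024), they lose a factor $\kappa$. We replace it by the optimal $\kappa^{1/3}$. Poorly behaved conditionals of small probability can be discarded by means of $s$-conductance (Ascolani et al., 2026) or weak Poincaré inequalities (Andrieu et al., 2022; Qin, 2025). In this way Gao et al. (2026) obtain polynomial rates for fixed-step MwG in specific two-component models. We use the same method, and our contribution is to supply sharp estimates valid for all log-concave targets.

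Random step sizes are an old remedy for poor tuning. Grazzi et al. (2026) analyze them within the robustness framework of Livingstone and Zanella (2022). Bounds for exact GS, such as those of Ascolani et al. (2024) and Kook and Vempala (2026), can be inserted as the value of $N$ in our results.

Throughout, $c$ and $C$ are positive universal constants that may change between occurrences, and $a\asymp b$ means $cb\le a\le Cb$. All functions are Borel, and $\xi$ denotes a standard Gaussian variable.

## 2 RWM and the widths of conditional distributions

This section expresses the efficiency of one-dimensional RWM through the width of its target, and then describes how that width varies across the conditionals of $\pi$.

### 2.1 Main results

For a $\pi$-reversible kernel $P$, write
$$
\mathcal E_P(f)=\frac12\iint (f(y)-f(x))^2\,\pi(dx)P(x,dy),\qquad
\operatorname{Gap}(P)=\inf_{f}\frac{\mathcal E_P(f)}{\operatorname{Var}_\pi(f)},
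$$
where the infimum is over nonconstant $f\in L^2(\pi)$. RWM with target density $p$ and symmetric increment distribution $q$ proposes $x+Z$, with $Z\sim q$, and accepts with probability $\min\{1,p(x+Z)/p(x)\}$.

**Definition 1.** The *width* of a log-concave density $p$ on $\mathbb R$ is $w=1/\sup p$.

The width lies between $1$ and $\sqrt{12}$ standard deviations (Bobkov and Chistyakov, 2015, Proposition 2.1). Set
$$
G(s)=\min\{s^2,1/s\},\qquad s>0,
$$
and note that $G(as)\ge G(a)G(s)$.

**Proposition 1.** *Let $P$ be the RWM kernel with increments $\mathcal N(0,\sigma^2)$ for a log-concave density on $\mathbb R$ of width $w$. Then $\operatorname{Gap}(P)\ge c\,G(\sigma/w)$.*

For $\sigma\asymp w$ this is essentially Theorem 1(b) of Secchi and Zanella (2025). We need the correct decay for small and large $\sigma/w$, so we give a direct proof.

**Assumption 1.** $\pi=e^{-U}$ is a probability density on $\mathbb R^d$, with $U:\mathbb R^d\to(-\infty,\infty]$ convex and lower semicontinuous.

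This includes uniform distributions on convex bodies. Put $\bar U=U-\min U$. Let $x_{-m}$ be $x$ with its $m$-th coordinate removed, and let $w_m(x_{-m})$ be the width of $\pi(\cdot\mid x_{-m})$. Define the harmonic mean width and the relative width by
$$
h_m=\frac1{\mathbb E_\pi[1/w_m]},\qquad W_m=\frac{w_m}{h_m}.
$$
For a constant step size $\sigma_m$, the stationary acceptance rate of coordinate $m$ and the odds of rejection are
$$
\alpha_m=\mathbb E\int\min\{\pi(x),\pi(x+\sigma_m\xi e_m)\}\,dx,\qquad \rho_m=\frac{1-\alpha_m}{\alpha_m}.
$$

**Theorem 2.** *Under Assumption 1, for every $m$ we have $0<h_m<\infty$ and:*

*(a) $\pi(W_m\le s)\le4s^2$ and $\pi(W_m\ge s)\le 2e^{-s/2}$ for all $s>0$;*

*(b) $\rho_m\asymp\sigma_m/h_m$;*

*(c) $W_m(x_{-m})\le 2e^2\,(d+1+\bar U(x))$ for $\pi$-almost every $x$.*

By (b) and continuity in $\sigma_m$, every acceptance rate in $(0,1)$ is attained by some step size.

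### 2.2 Proof of Proposition 1

Rescale so that $w=1$, and take the target $p$ upper semicontinuous. For $f\in L^2(p)$ and $z\ge0$, put
$$
D(z)=\int(f(x+z)-f(x))^2\min\{p(x),p(x+z)\}\,dx .
$$
Then $\mathcal E_P(f)=\int_0^\infty q(z)D(z)\,dz$, where $q$ is the density of $\mathcal N(0,\sigma^2)$. Unimodality of $p$ and Minkowski's inequality give
$$
\sqrt{D(z+z')}\le\sqrt{D(z)}+\sqrt{D(z')}. \tag{1}
$$

Let $J=[a,b]=\{p\ge1/4\}$ and $r=b-a\in(0,4]$. Define $Sx=x-r$ for $x>b$ and $Sx=x+r$ for $x<a$. If $Sx\in J$, then $p(x)\le p(Sx)$. If $Sx\notin J$, then $p(x)\le p(Sx)/4$. Indeed, on each side of $J$, either $p$ vanishes or concavity forces $\log p$ to decrease at rate at least $(\log4)/r$. Hence, for every $\varphi\ge0$,
$$
\int_{J^c}\varphi(Sx)p(x)\,dx\le2\int_J\varphi p+\frac14\int_{J^c}\varphi p. \tag{2}
$$
Taking $\varphi=1$ shows that $r\ge\int_Jp\ge3/11$.

Subtract a constant from $f$ so that $\int_Jfp=0$, and put $I_0=\int_Jf^2p$ and $I_1=\int_{J^c}f^2p$. Since $\int_{J^c}(f(x)-f(Sx))^2p(x)\,dx\le D(r)$, inequality (2) gives
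$$
I_1\le2D(r)+4I_0+I_1/2 .
$$
Thus $\operatorname{Var}_p(f)\le I_0+I_1\le 9I_0+4D(r)$. Using $p(x)p(y)\le\min\{p(x),p(y)\}$ and $\int_Jp\ge r/4$, we obtain
$$
I_0=\frac1{\int_Jp}\iint_{a\le x<y\le b}(f(y)-f(x))^2p(x)p(y)\,dx\,dy\le\frac4r\int_0^rD .
$$
Averaging $D(r)\le2D(z)+2D(r-z)$ over $z\in[0,r]$ gives the same bound for $D(r)$. Therefore $\operatorname{Var}_p(f)\le C\int_0^4D$.

Finally, let $s=\min\{1,\sigma\}$ and $k=\lceil4/s\rceil$. By (1), $D(kz)\le k^2D(z)$, so $\int_0^4D\le k^3\int_0^sD$. Since $q\ge c/\sigma$ on $[0,s]$,
$$
\mathcal E_P(f)\ge \frac{c\,s^3}{\sigma}\operatorname{Var}_p(f)=c\,G(\sigma)\operatorname{Var}_p(f).\qquad\square
$$

### 2.3 Proof of Theorem 2

Let $F$ be a nonincreasing log-concave probability density on $[0,\infty)$ with $F(0)=F(0+)=1/h$, and put $\bar F(z)=\int_z^\infty F$. Then
$$
1-\frac zh\le\bar F(z)\le\min\{hF(z),\,e^{-z/h}\},\qquad F(z)\le\frac1z . \tag{3}
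$$
The first and last inequalities follow from monotonicity. The middle one holds because the hazard rate $F/\bar F$ of a log-concave density is nondecreasing, and hence at least $1/h$.

Fix $m$, drop it from the notation for widths, and write $x=(u,y)$ with $u=x_m$ and $y=x_{-m}$. For $z\ge0$ define
$$
M(y,z)=\sup_u\min\{\pi(u,y),\pi(u+z,y)\},\qquad F(z)=\int M(y,z)\,dy .
$$
Minima and partial suprema preserve log-concavity, so $M$ is jointly log-concave. By Prékopa's theorem, $F$ is log-concave. Both functions are nonincreasing in $z$.

Let $\ell(y,s)$ be the length of the interval $\{u:\pi(u,y)>s\}$. The set $\{z\ge0:M(y,z)>s\}$ is an interval of the same length starting at $0$. Consequently
$$
\int_z^\infty M(y,z')\,dz'=\int_0^\infty(\ell(y,s)-z)_+\,ds=\int\min\{\pi(u,y),\pi(u+z,y)\}\,du .
$$
This is a functional form of the classical relation between chord lengths and the covariogram (Matheron, 1975).

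Let $\pi_{-m}$ be the marginal density of $y$. The case $z=0$ shows that $F_y=M(y,\cdot)/\pi_{-m}(y)$ is a probability density, and $F_y(0)=F_y(0+)=1/w(y)$. The points $y$ with $M(y,0)>0=\pi_{-m}(y)$ lie on the boundary of a convex set and can be ignored. Thus $F=\mathbb E_\pi[F_y]$ is a log-concave probability density, so it is bounded, and
$$
F(0)=F(0+)=\frac1h,\qquad \bar F(z)=\int\min\{\pi(x),\pi(x+ze_m)\}\,dx. \tag{4}
$$
In particular $0<h<\infty$. The inequalities (3) apply to $F$, and also to $F_y$ with $w(y)$ in place of $h$.

*Part (a).* By (3),
$$
\mathbb E_\pi\Big(\frac1w-\frac1z\Big)_+\le F(0)-F(z)\le\frac z{h^2},\qquad
\mathbb E_\pi\Big(1-\frac zw\Big)_+\le\bar F(z)\le e^{-z/h}.
$$
Take $z=2sh$ in the first chain and $z=sh/2$ in the second, and apply Markov's inequality.

*Part (b).* Put $s=\sigma_m/h$. By (4), $\alpha_m=\mathbb E\bar F(\sigma_m|\xi|)$, so
$$
\mathbb E(1-s|\xi|)_+\le\alpha_m\le\mathbb Ee^{-s|\xi|}.
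$$
Hence $\alpha_m\asymp\min\{1,1/s\}$ and $1-\alpha_m\asymp\min\{1,s\}$, which gives $\rho_m\asymp s$.

*Part (c).* Fix $x_0=(u_0,y_0)$ with $\pi(x_0)>0$ and $\pi_{-m}(y_0)>0$. Put $\Delta=\bar U(x_0)+1$ and $z_0=w(y_0)/2$. By (3) for $F_{y_0}$,
$$
M(y_0,z_0)\ge M(y_0,0)/2\ge e^{-\Delta}\sup\pi .
$$
For $\theta=1/(d+\Delta)$ and every $y$, log-concavity then gives
$$
M\big((1-\theta)y+\theta y_0,\ \theta z_0\big)\ge e^{-\theta\Delta}M(y,0).
$$
Integrating in $y$, we get $F(\theta z_0)\ge(1-\theta)^{d-1}e^{-\theta\Delta}/h\ge e^{-2}/h$. Since $F(z)\le1/z$, it follows that $\theta z_0\le e^2h$, which is the claim. $\square$

## 3 Metropolis-within-Gibbs with fixed step sizes

### 3.1 Notation and definitions

The kernel $P^{\rm GS}$ chooses $m$ uniformly and redraws $x_m$ from $\pi(\cdot\mid x_{-m})$. The kernel $P^{\rm MwG}$ instead performs one RWM step for that conditional. Its increment distribution $q_m$ does not depend on the state.

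Unless stated otherwise, $q_m=\mathcal N(0,\sigma_m^2)$. We write $\underline\rho=\min_m\rho_m$ and $\overline\rho=\max_m\rho_m$. The $0.44$ rule corresponds to $\underline\rho=\overline\rho=14/11$. For an integer $K\ge1$, we denote by $P^{\rm MwG}_K$ the MwG kernel with
$$
q_m=\frac1{2K+1}\sum_{k=-K}^K\mathcal N(0,4^k\sigma_m^2).
$$
For this kernel, $\rho_m$ still refers to the central step size $\sigma_m$.

All these kernels are reversible and positive. Indeed, $P^{\rm GS}$ is an average of projections, and the others are averages of conditional RWM kernels with Gaussian increments, which are positive (Baxendale, 2005, Lemma 3.1).

Let $V_m(f)=\operatorname{Var}_\pi(f\mid x_{-m})$. Conditioning on $x_{-m}$, as in Qin et al. (2025), and applying Proposition 1 and Theorem 2(b), we obtain
$$
\mathcal E^{\rm GS}(f)=\frac1d\sum_{m=1}^d\mathbb E_\pi[V_m(f)],\qquad
\mathcal E^{\rm MwG}(f)\ge\frac cd\sum_{m=1}^d\mathbb E_\pi\big[G(\rho_m/W_m)\,V_m(f)\big]. \tag{5}
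$$

We also use two consequences of the spectral theorem. For reversible $P$,
$$
\operatorname{Var}_\pi(f)\le2n\,\mathcal E_P(f)+\operatorname{Var}_\pi(P^nf), \tag{6}
$$
because $1-\lambda^{2n}\le2n(1-\lambda)$ on $[-1,1]$. If $P$ is also positive, then
$$
\operatorname{Var}_\pi(Pf)\le\operatorname{Var}_\pi(f)-\mathcal E_P(f). \tag{7}
$$

### 3.2 Comparison of Dirichlet forms and spectral gaps

**Theorem 3 (constant step sizes).** *Let Assumption 1 hold, and put $B=\overline\rho+\underline\rho^{-2}$.*

*(a) Every $f:\mathbb R^d\to[0,1]$ satisfies $\mathcal E^{\rm MwG}(f)\ge cB^{-1}\,\mathcal E^{\rm GS}(f)^{3/2}$.*

*(b) If $\gamma=\operatorname{Gap}(P^{\rm GS})>0$, then for all such $f$ and all $n\ge1$,*
$$
\operatorname{Var}_\pi\big((P^{\rm MwG})^nf\big)\le \frac{CB^2}{\gamma^3n^2}.
$$

*(c) Suppose that each map $x_m\mapsto U(x_m,x_{-m})$ is $L_m$-smooth and $(L_m/\kappa)$-strongly convex. If $\sigma_m^2=\kappa^{2/3}/L_m$, then*
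$$
\operatorname{Gap}(P^{\rm MwG})\ge c\,\kappa^{-1/3}\operatorname{Gap}(P^{\rm GS}).
$$

The hypothesis of (c) holds with the usual condition number of $\pi$, and also with the coordinate-wise condition number $\kappa^*$ used by Secchi and Zanella.

*Proof.* (a) Let $0<s\le1/4$. By Theorem 2(a), the event $\{\sqrt s/2\le W_m\le2\log(1/s)\}$ has probability at least $1-3s$. On this event we bound
$$
1/G(\rho_m/W_m)=\max\{\rho_m/W_m,\ W_m^2/\rho_m^2\},
$$
and off it we use $V_m(f)\le1/4$. Then (5) gives
$$
\mathcal E^{\rm GS}(f)\le C\Big(\frac{\overline\rho}{\sqrt s}+\frac{\log^2(1/s)}{\underline\rho^2}\Big)\mathcal E^{\rm MwG}(f)+s. \tag{8}
$$
If $\mathcal E^{\rm GS}(f)>0$, take $s=\mathcal E^{\rm GS}(f)/2$ and use $\log^2(1/s)\le C/\sqrt s$.

(b) Let $v_n$ be the variance in question. By (7) and (a), $v_{n+1}\le v_n-av_n^{3/2}$ with $a=c\gamma^{3/2}/B$. Hence $v_{n+1}^{-1/2}\ge v_n^{-1/2}+a/2$, and $v_n\le4/(an)^2$.

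(c) Comparing each conditional with Gaussians centered at its mode gives $cL_m^{-1/2}\le w_m\le C(\kappa/L_m)^{1/2}$. Thus $c\kappa^{-1/6}\le\sigma_m/w_m\le C\kappa^{1/3}$. Since $\rho_m/W_m\asymp\sigma_m/w_m$, the weights in (5) are at least $c\kappa^{-1/3}$. $\square$

### 3.3 Mixing times

Under Assumption 1 alone, MwG can have zero spectral gap for every state-independent increment distribution while GS has a positive one (Remark 2). We therefore compare mixing times from warm starts.

**Definition 2.** For a $\pi$-reversible kernel $P$, let
$$
\tau(P,\varepsilon)=\inf\big\{n\ge0:\ \operatorname{Var}_\pi(P^nf)\le\varepsilon\ \text{ for all }f:\mathbb R^d\to[0,1]\big\}.
$$

If $\mu\le\eta\pi$ is an $\eta$-warm start and $n\ge\tau(P,\varepsilon)$, the choice $f=\eta^{-1}d\mu/d\pi$ gives $\chi^2(\mu P^n\mid\pi)\le\eta^2\varepsilon$. Conversely, if $\operatorname{Var}_\pi(P^nf)>\varepsilon$, then $\mu=(1+f-\mathbb E_\pi f)\pi$ is $2$-warm and $d_{TV}(\mu P^n,\pi)>\varepsilon/2$. So our upper bounds hold in $\chi^2$-divergence and our lower bounds hold in total variation.

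**Theorem 4 (mixing times).** *Let Assumption 1 hold, let $0<\varepsilon<1/16$, and let $N$ be a positive integer with $\tau(P^{\rm GS},\varepsilon)\le N$.*

*(a) For Gaussian increments,*
$$
\tau(P^{\rm MwG},4\varepsilon)\le CN\left[\overline\rho\,\min\Big\{\sqrt{\frac N\varepsilon},\,\frac d\varepsilon\Big\}+\frac{\log^2(N/\varepsilon)}{\underline\rho^2}\right]\log\frac1\varepsilon .
$$

*(b) If $2^K\ge(4d/\varepsilon)\max\{\overline\rho,1/\underline\rho\}$, then*
$$
\tau(P_K^{\rm MwG},4\varepsilon)\le C\,K\,N\log\frac1\varepsilon .
$$

For fixed $\varepsilon$, the first two upper bounds in the introduction follow from (a), with $\rho_m$ fixed and with $\rho_m=N^{-1/6}(\log N)^{2/3}$, respectively. The third follows from (b).

Simply discarding conditionals of small probability would require about $\log N$ scales in (b), and $N$ can be arbitrarily large in a fixed dimension. The next lemma removes this dependence. Contracting a convex body to avoid its boundary is a familiar step in the study of geometric random walks; see, for example, Laddha and Vempala (2021). Here we combine it with the invariance of GS under dilations.

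**Lemma 5.** *Let $\pi$ satisfy Assumption 1 and have mean zero. For $0<\delta\le1/(4d)$, let $\pi_\delta$ be the density of $(1-\delta)X$, where $X\sim\pi$. Then $\pi_\delta\le e^{4d\delta}\pi$. Moreover, for every $m$, almost everywhere,*
$$
\pi_\delta\le C\,\omega_m\,\pi,\qquad \omega_m:=\min\Big\{1,\ \frac{W_m}\delta,\ \frac1{\delta^2W_m^2}\Big\}.
$$

*Proof.* We first recall why $\mathbb E_\pi\bar U\le d$. If $x^*$ minimizes $U$ and $0<s<1$, convexity and Jensen's inequality give
$$
s^{-d}=\int\pi(x^*+s(x-x^*))\,dx\ge\mathbb E_\pi e^{(1-s)\bar U}\ge e^{(1-s)\mathbb E_\pi\bar U}.
$$
Taking logarithms and letting $s\uparrow1$ proves the bound.

Now consider the log-concave probability density $e^{-v}\mathbf 1\{v\ge U(x)\}$ on $\mathbb R^{d+1}$. Its mean is $(0,\mathbb E_\pi U+1)$. For $|z|\le h_m/6$, the closed convex set
$$
\{(x,v):\ v\ge U(x+ze_m),\ v\ge U(x-ze_m)\}
$$
lies in the support of this density. By (3) and (4), its mass is $\bar F(2|z|)\ge2/3$.

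Every half-space containing the mean of a log-concave density has mass at least $1/e$ (Lovász and Vempala, 2007, Lemma 5.12). Since $1/e>1/3$, the mean cannot be separated from the set above, and so belongs to it. Therefore
$$
\bar U(ze_m)\le d+1\qquad\text{for }|z|\le h_m/6 .
$$

For $|z|\le\delta h_m/6$, convexity now yields
$$
\bar U(x+ze_m)\le(1-\delta)\,\bar U\Big(\frac x{1-\delta}\Big)+\delta(d+1).
$$
We have $\pi_\delta(x)=(1-\delta)^{-d}\pi(x/(1-\delta))$ and $(2d+1)/(1-\delta)\le4d$. It follows that
$$
\pi_\delta(x)\le e^{4d\delta}\,e^{-\delta\bar U(x+ze_m)}\,\pi(x+ze_m)\qquad\text{for }|z|\le\delta h_m/6. \tag{9}
$$

Taking $z=0$ gives $\pi_\delta\le e^{4d\delta}\pi\le e\pi$. By Theorem 2(c), $\delta W_m\le C(1+\delta\bar U)$, so the same choice also gives $\pi_\delta\le C(\delta W_m)^{-2}\pi$.

For the remaining bound, let $b=\delta h_m/6$, and let $u_0$ be a mode of $p=\pi(\cdot\mid x_{-m})$. If $x_m\ge u_0$ and $p(x_m)>0$, log-concavity gives
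$$
\frac{p(x_m+b)}{p(x_m)}\le\frac{p(u_0+b)}{p(u_0)}\le\frac{w_m}b=\frac{6W_m}\delta ,
$$
where we used $b\,p(u_0+b)\le1$. Now apply (9) with $z=b$. If $x_m<u_0$, the same argument applies with $z=-b$. $\square$

*Proof of Theorem 4.* All functions $f$ in this proof take values in $[0,1]$. Suppose that a positive reversible kernel $P$ satisfies, for some $\Lambda\ge1$,
$$
\operatorname{Var}_\pi(f)\le\Lambda\,\mathcal E_P(f)+3\varepsilon\qquad\text{for all } f. \tag{10}
$$
By (7), $v_n=\operatorname{Var}_\pi(P^nf)$ obeys $v_{n+1}-3\varepsilon\le(1-1/\Lambda)(v_n-3\varepsilon)$. Hence $\tau(P,4\varepsilon)\le\lceil\Lambda\log(1/\varepsilon)\rceil$, and it suffices to prove (10) with the appropriate $\Lambda$.

By (6),
$$
\operatorname{Var}_\pi(f)\le2N\mathcal E^{\rm GS}(f)+\varepsilon. \tag{11}
$$
Inserting (8) with $s=\varepsilon/N$ proves (a) with the first term of the minimum.

For the other claims, translate $\pi$ to have mean zero and set $\delta=\varepsilon/(4d)$. Applying (11) to $x\mapsto f((1-\delta)x)$ gives
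$$
\operatorname{Var}_{\pi_\delta}(f)\le\frac{2N}d\sum_m\mathbb E_{\pi_\delta}\big[\operatorname{Var}_{\pi_\delta}(f\mid x_{-m})\big]+\varepsilon .
$$
By Lemma 5, $d_{TV}(\pi,\pi_\delta)\le\varepsilon$, so $\operatorname{Var}_\pi(f)\le\operatorname{Var}_{\pi_\delta}(f)+\varepsilon$. Conditional means minimize squared error, and $\omega_m$ depends only on $x_{-m}$. Hence
$$
\mathbb E_{\pi_\delta}\big[\operatorname{Var}_{\pi_\delta}(f\mid x_{-m})\big]
\le\mathbb E_{\pi_\delta}\big(f-\mathbb E_\pi[f\mid x_{-m}]\big)^2
\le C\,\mathbb E_\pi[\omega_mV_m(f)].
$$
Combining these inequalities,
$$
\operatorname{Var}_\pi(f)\le\frac{CN}d\sum_m\mathbb E_\pi[\omega_mV_m(f)]+2\varepsilon. \tag{12}
$$

To finish (a), let $T=C'\log(N/\varepsilon)$ with $C'$ a large universal constant. By Theorem 2(a), the events $\{W_m>T\}$ contribute at most $\varepsilon$ in total to (12). On $\{W_m\le T\}$,
$$
\frac{\omega_m}{G(\rho_m/W_m)}\le\frac{\overline\rho}\delta+\frac{T^2}{\underline\rho^2}.
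$$
Together with (5), this proves (10) with the second term of the minimum.

For (b), let $W_m'$ be the point of $[\delta,1/\delta]$ nearest to $W_m$, so that $\omega_m=G(W_m'/W_m)$. The condition on $K$ ensures that $2^k\rho_m$ is within a factor $2$ of $W_m'$ for some $|k|\le K$. Keep only that component of the mixture. Proposition 1 and Theorem 2(b) then show that the conditional kernel of $P_K^{\rm MwG}$ at $x_{-m}$ has gap at least $c\,\omega_m/K$. Thus (12) implies (10) with $\Lambda=CKN$. $\square$

## 4 An application to probit regression: matching lower bounds

Let $d$ be even, and let $\mathsf X$ be the $d\times d$ block-diagonal design matrix whose blocks all equal
$$
A=\begin{pmatrix}2&-1\\-1&2\end{pmatrix}.
$$
Write $\phi$ and $\Phi$ for the standard Gaussian density and distribution function. Consider probit regression with Zellner's $g$-prior, where $g\ge1$:
$$
Y_i\mid\theta\ \overset{\rm ind}\sim\ \operatorname{Bernoulli}\big(\Phi((\mathsf X\theta)_i)\big),\quad i=1,\dots,d,\qquad
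\theta\sim\mathcal N\big(0,\,g(\mathsf X^{\top}\mathsf X)^{-1}\big).
$$
Let $\pi$ be the posterior given $Y_1=\dots=Y_d=1$. The value $g=d$ is the usual unit-information choice.

Since $0<-(\log\Phi)''<1$, the Hessian of the potential lies between $g^{-1}\mathsf X^\top\mathsf X$ and $(1+g^{-1})\mathsf X^\top\mathsf X$. Thus $\pi$ is smooth and strongly log-concave, with condition number at most $9(g+1)$. The hypothesis of Theorem 3(c) holds with $\kappa=g+1$.

**Theorem 6.** *For this posterior:*

*(a) $\operatorname{Gap}(P^{\rm GS})\ge c/d$, and hence $\tau(P^{\rm GS},\varepsilon)\le Cd\log(1/\varepsilon)$ for $\varepsilon<1/4$.*

*(b) For Gaussian increments with any constant step sizes, $\operatorname{Gap}(P^{\rm MwG})\le Cg^{-1/3}\operatorname{Gap}(P^{\rm GS})$.*

*(c) There is a universal $\varepsilon_0>0$ such that, for $g=d$,*
$$
\tau(P^{\rm MwG},\varepsilon_0)\ge
\begin{cases}
c\,d\,\big(\underline\rho\sqrt d+\overline\rho^{\,-2}\big)&\text{for Gaussian increments, in terms of their rejection odds},\\
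c\,d^{4/3}&\text{for Gaussian increments with any step sizes},\\
c\,d\log d&\text{for any symmetric }q_1,\dots,q_d .
\end{cases}
$$

Informally, each pair of coordinates lives near a wedge, at whose tip both conditionals are narrow. With constant probability, one of the $d/2$ pairs is within distance $d^{-1/2}$ of the tip, measured on the scale of the posterior. Large steps are rarely accepted there, while small steps are slow everywhere else.

### 4.1 Structure of the posterior

Under $\pi$, the variables $(\mathsf X\theta)_i/\sqrt g$ are independent, with the skew-normal density $2\phi(u)\Phi(\sqrt g\,u)$. This is a special case of the conjugacy described by Durante (2019). That density is the law of $(\sqrt g\,|\xi'|+\xi)/\sqrt{1+g}$, where $\xi,\xi'$ are independent standard Gaussians (Henze, 1986).

Rescale by $x=\theta\sqrt{1+g}/g$, which does not affect Theorem 6, and put $t=g^{-1/2}$. The pairs $(x_{2j-1},x_{2j})$ are then independent copies of
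$$
(X_1,X_2)=A^{-1}(\zeta_1,\zeta_2),\qquad \zeta_i=|\xi_i'|+t\xi_i, \tag{13}
$$
with all four Gaussians independent. Denote the density of (13) by $p_t$. We also allow $t=0$, which gives a Gaussian restricted to the wedge $\{x_2/2\le x_1\le2x_2\}$.

For $r>0$, define
$$
f_r(u)=(1-|u|/r)_+,\qquad \lambda_m(r)=\int\psi(z/r)\,q_m(dz),\qquad \psi(s)=s^2e^{-s^2/156}.
$$

**Lemma 7.** *Let $0\le t\le r\le1$ with $r>0$, and let $\pi=p_t^{\otimes d/2}$. For every $m$ we have $h_m\asymp1$. For any symmetric increments, the function $f(x)=f_r(x_m)$ satisfies*
$$
\mathbb E_\pi f\le Cr^2,\qquad\operatorname{Var}_\pi(f)\ge cr^2,\qquad\mathcal E^{\rm MwG}(f)\le\frac Cd\,r^2\lambda_m(r).
$$

*Proof.* By symmetry, take $m=1$. Write $u_-=\max\{-u,0\}$. For $t>0$, the density of $\zeta_i$ is
$$
\frac2{\sqrt{1+t^2}}\,\phi\Big(\frac u{\sqrt{1+t^2}}\Big)\Phi\Big(\frac u{t\sqrt{1+t^2}}\Big)\le\exp\Big(-\frac{u^2}4-\frac{u_-^2}{4r^2}\Big).
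$$
The same bound holds for $t=0$. Put $b(u,v)=\max\{(2u-v)_-,(2v-u)_-\}$. Since $\det A=3$ and $\|Ax\|\ge\|x\|$,
$$
p_t(u,v)\le3\exp\Big(-\frac{u^2+v^2}4-\frac{b(u,v)^2}{4r^2}\Big). \tag{14}
$$

The definition of $b$ implies $|v|\le2|u|+b(u,v)$ and $|u|\le2|v|+b(u,v)$. Suppose that $|u|\le r$, and let $b^*=\max\{b(u,v),b(u+z,v)\}$. Then $|v|\le2r+b^*$ and $|z|\le5r+3b^*$, so $v^2+z^2\le39(r^2+b^{*2})$. By (14),
$$
\int\min\{p_t(u,v),p_t(u+z,v)\}\,dv\le Cr\,e^{-z^2/(156r^2)}. \tag{15}
$$
Exchanging the two points shows that (15) also holds when $|u+z|\le r$.

The quantity $(f_r(u+z)-f_r(u))^2$ is at most $z^2/r^2$. It vanishes unless $|u|\le r$ or $|u+z|\le r$, a set of length at most $4r$. Multiplying it by (15) and integrating against $du\,q_1(dz)/(2d)$ proves the bound on the Dirichlet form. The case $z=0$ of (15) gives $\mathbb E_\pi f\le\mathbb P(|X_1|\le r)\le Cr^2$.

Next, $X_1=(2\zeta_1+\zeta_2)/3$, and
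$$
\mathbb P(|\zeta_i|\le r/2)\ge\mathbb P(|\xi'|\le r/4)\,\mathbb P(|\xi|\le1/4)\ge cr,\qquad\mathbb P(\zeta_i\ge1)\ge c .
$$
Hence $f\ge1/2$ with probability at least $cr^2$, and $f=0$ with probability at least $c$. This proves the variance bound.

Finally, $1/h_1=\int\sup_up_t(u,v)\,dv$. This is at most $C$ by (14), and at least $\mathbb P(|X_1|\le1)/2\ge c$. $\square$

### 4.2 Proof of Theorem 6

*Part (a).* The maximal correlation of a pair of random variables is the supremum of the correlation between a square-integrable function of the first and one of the second. Appendix A shows that, for (13), it is at most a universal constant $\beta<1$.

The conditional expectations given $X_1$ and given $X_2$ are orthogonal projections on the centered functions in $L^2(p_t)$. Their product has norm at most $\beta$, so their sum has norm at most $1+\beta$. Thus
$$
(1-\beta)\operatorname{Var}_{p_t}(f)\le\mathbb E\operatorname{Var}(f\mid X_1)+\mathbb E\operatorname{Var}(f\mid X_2).
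$$
The Efron–Stein inequality over the independent pairs gives $\operatorname{Gap}(P^{\rm GS})\ge(1-\beta)/d$. The mixing bound follows from (7).

*Part (b).* Since $\psi(s)\le s^2$ and $\psi$ is integrable, Gaussian increments satisfy
$$
\lambda_m(r)\le C\min\{\sigma_m^2/r^2,\ r/\sigma_m\}. \tag{16}
$$
Choose $r=1$ if $\sigma_m\le t^{1/3}$, and $r=t$ otherwise. Then $\lambda_m(r)\le Ct^{2/3}=Cg^{-1/3}$. Lemma 7 and part (a) give the claim.

*Part (c).* Now $t^2=1/d$. Choose any radii $r_j\in[t,1]$, for $j=1,\dots,d/2$, and put $\varphi_j(x)=f_{r_j}(x_{2j-1})$. Since $\sum_jr_j^2\ge1/2$, there is an index set $I$ with $1/2\le\sum_{j\in I}r_j^2\le3/2$. Define
$$
f=\prod_{j\in I}(1-\varphi_j/2)\in[0,1].
$$
By independence and Lemma 7, $\mathbb E_\pi f\ge\exp(-\sum_{j\in I}\mathbb E_\pi\varphi_j)\ge c$. Moreover,
$$
\operatorname{Var}_\pi(f)\ge(\mathbb E_\pi f)^2\Big[\prod_{j\in I}\big(1+\tfrac14\operatorname{Var}_\pi(\varphi_j)\big)-1\Big]\ge2\varepsilon_0
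$$
for a universal $\varepsilon_0\in(0,1/8]$.

Updating $x_{2j-1}$ changes $f$ by no more than it changes $\varphi_j$, and updating an even coordinate does not change $f$. Therefore
$$
\mathcal E^{\rm MwG}(f)\le\sum_{j\in I}\mathcal E^{\rm MwG}(\varphi_j)\le\frac Cd\max_j\lambda_{2j-1}(r_j).
$$
By (6),
$$
\tau(P^{\rm MwG},\varepsilon_0)\ge\frac{c\,d}{\max_j\lambda_{2j-1}(r_j)}. \tag{17}
$$
It remains to choose the radii.

For the first bound, Theorem 2(b) and Lemma 7 give $\sigma_m\asymp\rho_m$. Apply (16) and (17) once with all $r_j=t$ and once with all $r_j=1$.

For the second bound, choose each $r_j$ as in part (b).

For the third, note that $\sup_z\sum_{k\in\mathbb Z}\psi(2^kz)\le C$. Hence $\sum_k\lambda_m(2^{-k})\le C$ for every $q_m$. The interval $[t,1]$ contains at least $\frac12\log_2d$ powers of two, and one of them can be taken as $r_j$ with $\lambda_{2j-1}(r_j)\le C/\log d$. $\square$

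**Remark 1 (Tightness of Theorem 4).** Fix $\varepsilon\le\varepsilon_0/4$. For every large $N$, Theorem 6(a) allows us to choose $d$ proportional to $N$ with $\tau(P^{\rm GS},\varepsilon)\le N$. Part (c) then gives the three lower bounds in the introduction. More precisely, if all coordinates have rejection odds $\rho$, the worst-case mixing time lies, up to constants depending on $\varepsilon$, between
$$
N\big(\rho\sqrt N+\rho^{-2}\big)\qquad\text{and}\qquad N\big(\rho\sqrt N+\rho^{-2}\log^2N\big).
$$
Two points remain open. We do not know whether the factor $\log^2N$ is needed. Also, the lower bounds are proved for $N$ of order $d$. When $N\gg d$, Theorem 4(a) bounds the slowdown at a fixed acceptance rate by $O(d+\log^2N)$, and we do not know whether $d$ can be replaced by $\sqrt d$.

**Remark 2 (Tightness of Theorem 3).** Theorem 6(b) shows that the factor $\kappa^{-1/3}$ is optimal. For the other two parts, take $d=2$ and $\pi=p_0$. The proof of Theorem 6(a) still applies, so GS has a positive gap. For fixed Gaussian increments, Lemma 7 and (16) give
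$$
\mathcal E^{\rm GS}(f_r)\ge cr^2,\qquad \mathcal E^{\rm MwG}(f_r)\le Cr^3/\sigma_1 .
$$
Letting $r\to0$ shows that the exponent $3/2$ cannot be lowered. Taking $r=c\sigma_1/n$ in (6) gives $\operatorname{Var}_\pi((P^{\rm MwG})^nf_r)\ge c\sigma_1^2/n^2$ for large $n$, so the rate $n^{-2}$ is attained. For an arbitrary symmetric $q_1$, dominated convergence gives $\lambda_1(r)\to0$ as $r\to0$, and hence $\operatorname{Gap}(P^{\rm MwG})=0$.

**Remark 3 (Coordinate-wise diagnostics).** Tune the probit example by the $0.44$ rule, and let $f$ take values in $[0,1]$ and depend on one pair of coordinates. The kernel $P^{\rm MwG}$ preserves this class of functions. Theorem 3(a), applied to $p_t$, gives $\mathcal E^{\rm MwG}(f)\ge c\operatorname{Var}_\pi(f)^{3/2}/d$. As in Theorem 3(b), it follows that
$$
\operatorname{Var}_\pi\big((P^{\rm MwG})^nf\big)\le Cd^2/n^2 .
$$
Each pair therefore mixes in $O(d)$ steps, while for $g=d$ the joint distribution needs order $d^{3/2}$. Good coordinate-wise performance, such as that reported by Secchi and Zanella for their model, does not by itself rule out a slowdown of this kind.

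## Appendix A. The maximal correlation of (13)

The vector (13) is the sum of the independent vectors $H=A^{-1}(|\xi_1'|,|\xi_2'|)$ and $tA^{-1}(\xi_1,\xi_2)$. For $t>0$, the second is Gaussian with correlation $4/5$, which is also its maximal correlation (Gebelein, 1941).

For independent pairs $(H_1,H_2)$ and $(Z_1,Z_2)$, the maximal correlation between $(H_1,Z_1)$ and $(H_2,Z_2)$ is the larger of the two individual maximal correlations (Witsenhausen, 1975). Passing to the sums $H_i+Z_i$ cannot increase it. It therefore suffices to show that $H$, which does not depend on $t$, has maximal correlation less than $1$.

Let $R(v,\cdot)$ be the law of $H_1$ given $H_2=v>0$. This is $\mathcal N(4v/5,1/5)$ restricted to $[v/2,2v]$. Since $H$ is exchangeable, $R$ is reversible for the law of $H_1$. The maximal correlation of $H$ is the norm of $R$ on centered square-integrable functions.

For every $v>0$,
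$$
\int u\,R(v,du)\le\frac{4v}5+1,\qquad\int u^{-1}R(v,du)\le\frac2v .
$$
As $v\to0$, the density of $R(v,\cdot)$ relative to the uniform law on $[v/2,2v]$ tends uniformly to $1$. Hence
$$
v\int u^{-1}R(v,du)\longrightarrow\tfrac23\log4<0.93 .
$$
The function $V(u)=u+1/u$ thus satisfies $RV\le0.95\,V$ outside a compact subset of $(0,\infty)$, and $RV$ is bounded on that subset.

For $v$ in a compact subset of $(0,\infty)$, the density of $R(v,\cdot)$ is uniformly bounded below on $[v/2,2v]$. So, for each compact interval $J\subset(0,\infty)$ and each sufficiently large $k$, the density of $R^k$ is bounded below on $J\times J$. The chain is therefore irreducible and aperiodic, and compact sets are small.

The drift condition now implies geometric ergodicity (Meyn and Tweedie, 2009, Theorem 15.0.1). A reversible, geometrically ergodic kernel has norm less than $1$ on centered square-integrable functions (Roberts and Rosenthal, 1997; Roberts and Tweedie, 2001). $\square$
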